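# Saturation and Scale: Which Gating Functions Are Complete in Mixture of Experts?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gate of a mixture-of-experts (MoE) model applies an increasing activation to affine scores and normalizes the results. Pham et al. (2026) multiplied each sigmoid gate by a free positive scale so that over-specified models converge. We show that their modified gate is *complete*: on every input distribution, it reproduces any monotone gate with a number of experts polynomial in the original number, the inverse accuracy and the logarithm of the dynamic range. We then classify all increasing activations. A scaled gate is complete if and only if rescalings of its activation converge to a step function. Every other activation, including the exponential, ReLU, softplus and all their positive powers, needs $e^{\Omega(k)}$ experts to approximate $k$ sigmoid-gated experts to constant error under Gaussian inputs. The scale is also essential, since the standard sigmoid gate needs $e^{\Omega(k)}$ experts to approximate the modified one. For $K$ classes and accuracy $\varepsilon$, the worst-case cost of removing the scale is $\exp(\Theta(T\log(ek/T)))$ experts, where $T=\min\{k,K/\varepsilon^2\}$. None of the lower bounds restricts the gating parameters or the temperature.

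## 1 Introduction

A mixture of experts [8] predicts with a weighted average of sub-models, and a gate computes the weights from the input. Usually each expert receives an affine score, an increasing activation is applied, and the results are normalized. The exponential activation gives the softmax gate. The sigmoid gives the dense form of the gate in DeepSeek-V3 [5]. ReLU, softplus and their powers are other natural candidates.

Statistical theory has compared gates through their parameter estimation rates [12, 13]. For multinomial logistic experts, Pham et al. [15] introduced the *modified sigmoid gate*, whose unnormalized weights are $e^{\gamma_i}\sigma(\alpha_i^\top x+\beta_i)$. There the scale $e^{\gamma_i}$ has a technical purpose: it lets several fitted experts share the weight of one true expert.

In such comparisons each gate is fitted to data generated by that same gate, and the number of experts is fixed. A practitioner has one data distribution and must choose a gate for it. This raises three questions. Is some gate never much worse than any other? Which gates have this property? Does the scale matter for it?

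**Contributions.** We answer these questions for all increasing activations with inner product scores.

*The modified sigmoid gate is complete.* It simulates any monotone gate with near-linear overhead in the number of experts, even when every expert has its own activation (Theorem 1).

*A dichotomy for all activations.* Our main result is that a scaled gate is either complete or exponentially weaker than the sigmoid gate. A condition on the activation alone decides which (Theorem 2 and Corollary 1).

*The value of the scale.* Dropping $e^{\gamma_i}$ costs exponentially many experts at constant error (Theorem 3). We determine the cost for every number of classes and every small accuracy, up to a constant in the exponent (Theorem 4).

**Table 1.** Number of experts needed to approximate a target with $k$ experts. Here $R$ is the dynamic range of the target and $T=\min\{k,K/\varepsilon^2\}$.

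| Fitted gate | Target gate | Number of experts | Theorem |
|---|---|---|---|
| Scaled, saturating | Any monotone gate | $O(k\varepsilon^{-1}\log(kR/\varepsilon))$ | 1 |
| Scaled, non-saturating | Sigmoid, Gaussian inputs | $e^{\Omega(k)}$ at constant error | 2 |
| Standard sigmoid | Modified sigmoid, Gaussian inputs | $e^{\Omega(k)}$ at constant error | 3 |
| Standard sigmoid | Modified sigmoid, worst case | $\exp(\Theta(T\log(ek/T)))$ | 4 |

Section 3 treats the activation and Section 4 the scale. Section 5 discusses implications and limitations. The appendices contain all proofs.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\sigma(t)=1/(1+e^{-t})$. The Euclidean norm is $\|\cdot\|$, the total variation distance is $d_V$, and the Kullback–Leibler divergence is $\mathrm{KL}$. The standard Gaussian measure on $\mathbb R^d$ is $\mathcal N_d$, and $\varrho$ is the density of $\mathcal N_1$.

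## 2 Related Work

Estimation rates for softmax-gated classification were studied in [12], for sigmoid-gated regression in [13], and for the modified sigmoid gate in [15]. We take the model from [15] but use none of its theorems. Softmax-gated MoE models are universal approximators [14], and He et al. [7] give approximation and entropy bounds for dense and sparse routing. These results do not say how many experts one activation needs to imitate another.

The closest exponential separations concern other design choices. Boix-Adsera and Rigollet [2] separate hard-routed layers with different numbers of active experts, and Boix-Adsera [1] separates sparse layers from dense networks. Both use that a Gaussian restricted to a region of non-negligible mass remains spread out in most directions. Our Lemma 1 is in that spirit. However, a dense gate has no routing regions, so we must construct them, and the ones we construct can have arbitrarily small mass. Montúfar and Morton [11] separate mixtures of products from products of mixtures, and fact (C1) in Appendix B.4 is the product expansion familiar from that setting.

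We borrow several techniques. Estimating a sum through minima of exponential variables goes back to Cohen [4]. The sampling step in Appendix B.4 is threshold sampling with inverse-probability weights; see [6]. Counting oscillations to separate architectures is familiar from Telgarsky [17]. The main analytic tool is McCann's displacement convexity [10].

## 3 Saturating Gating Functions

**Problem setup.** Let the input $X\in\mathbb R^d$ have law $\mu$, and let the label lie in $[K]$. A *monotone-gated model* with $k$ experts is

$$
p(y|x)=\frac1{D(x)}\sum_{i=1}^k g_i(x)f_i(y|x),\qquad g_i(x)=e^{\gamma_i}\varphi_i(\alpha_i^\top x+\beta_i),\qquad D=\sum_{i=1}^k g_i .
$$

The *scaled $\varphi$-gate* has $\varphi_i=\varphi$ for all $i$. The choice $\varphi=\exp$ is the softmax gate, and $\varphi=\sigma$ is the modified sigmoid gate. The *standard sigmoid gate* has $\varphi=\sigma$ and all $\gamma_i=0$. Gating parameters are unrestricted, so any temperature is absorbed into $(\alpha_i,\beta_i)$. We measure error by

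$$
\mathcal E_\mu(p,q)=\mathbb E_X\,d_V\big(p(\cdot|X),q(\cdot|X)\big).
$$

**Assumptions.**

**(A.1)** Each activation $\varphi:\mathbb R\to[0,\infty)$ is nondecreasing and not identically zero, and $D(X)>0$ almost surely.

**(A.2)** For a fixed $\Lambda\ge0$, experts belong to the class $\mathcal F_\Lambda$ of conditional distributions with $f(y|x)\le e^{\Lambda\|x-x'\|}f(y|x')$ for all $x,x',y$.

The class $\mathcal F_\Lambda$ contains multinomial logistic experts with slopes of norm at most $\Lambda/2$. It also contains softmax heads on any network with $(\Lambda/2)$-Lipschitz logits. Its members are $\Lambda$-Lipschitz in $d_V$. Some restriction on experts is necessary, since otherwise one expert could equal the target.

Our hard targets use constant experts that output a single class. These are uniform limits of multinomial logistic experts with zero slopes, so the lower bounds also hold for multinomial logistic targets.

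**Complete gates.** A model has *$\varepsilon$-range at most $R$* if $\mathbb P(a\le D(X)\le aR)\ge1-\varepsilon$ for some $a>0$. We call a gate *complete* if there is a polynomial $Q$ with the following property. For all $d,K,\mu,\varepsilon$, every monotone-gated model with $k$ experts and $\varepsilon$-range at most $R$ is within error $4\varepsilon$ of a model that uses this gate and at most $Q(k,1/\varepsilon,\log R)$ experts.

**Saturation.** We call $\varphi$ *saturating* if there are $w_n,a_n>0$ and $b_n\in\mathbb R$ such that

$$
w_n\varphi(a_nt+b_n)\to\mathbf 1\{t>0\}\qquad\text{for every }t\neq0 .
$$

Failure to saturate is certified by one linear inequality.

**Proposition 1.** *An activation $\varphi$ is non-saturating if and only if there is $A\ge2$ such that*

$$
\varphi(u)\le A\,\varphi(u-v)+\Big(1-\frac1A\Big)\varphi(u+Av)\qquad\text{for all }u,v\in\mathbb R. \tag{1}
$$

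The proof is in Appendix B.1. Every convex activation satisfies (1) with $A=2$. Positive powers preserve saturation and non-saturation. Hence the exponential, ReLU, softplus and all their positive powers are non-saturating, including the non-convex $\sqrt{\mathrm{softplus}}$. Every cumulative distribution function is saturating, and so is the unbounded activation $\log(1+\max\{t,0\})$.

**Theorem 1.** *Let $\varphi$ be saturating and $\varepsilon\le1/4$. For every $\mu$ and every monotone-gated model $p$ with $k$ experts and $\varepsilon$-range at most $R$, there is a scaled $\varphi$-gated model $q$ with $\mathcal E_\mu(p,q)\le4\varepsilon$. It has $O(k\varepsilon^{-1}\log(kR/\varepsilon))$ experts, each a copy of an expert of $p$.*

The proof, in Appendix A.1, is a staircase approximation. The converse is the harder direction, and one target serves for all activations. Take $d=K=k$, let expert $i$ output class $i$, and set

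$$
p_\tau(i|x)=\frac{\sigma(x_i/\tau)}{\sum_{l=1}^k\sigma(x_l/\tau)}. \tag{2}
$$

**Theorem 2.** *For all $A\ge2$ and $\Lambda\ge0$ there are $\varepsilon,c>0$ and $k_0$ such that the following holds for $k\ge k_0$ and $0<\tau\le\varepsilon$. If $q$ is a monotone-gated model with $m$ experts whose activations all satisfy (1), and $\mathcal E_{\mathcal N_k}(p_\tau,q)\le\varepsilon$, then $m\ge e^{ck}$.*

The proof is in Appendix A.2. The target has $\varepsilon$-range at most $2k$ once $2^{-k}\le\varepsilon$. The two theorems and Proposition 1 therefore give the classification.

**Corollary 1.** *The scaled $\varphi$-gate is complete if and only if $\varphi$ is saturating. Otherwise it needs $e^{\Omega(k)}$ experts to approximate (2) to a constant error at a constant temperature.*

**Why normalization does not help.** By (1), the numerator of a class probability cannot rise from zero and then stay level along a line. The denominator could compensate, and this is how the softmax gate achieves universality. We show that a sum of $m$ monotone ridge functions can compensate in only $O(\log m)$ coordinate directions. The target (2) needs compensation in $k$ directions.

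## 4 Sigmoid Gating Function without the Scale

The standard sigmoid gate has a saturating activation, but all its experts saturate at the same height. This is enough to destroy completeness.

**Theorem 3.** *For every $\Lambda\ge0$ there are $\varepsilon,c>0$ such that the following holds for all large $k$. There is a modified sigmoid model $p$ on $\mathbb R^{k+1}$, with $3k$ experts and $k$ classes, such that every standard sigmoid model $q$ with $\mathcal E_{\mathcal N_{k+1}}(p,q)\le\varepsilon$ has at least $e^{ck}$ experts. The $2^{-k}$-range of $p$ is $e^{O(k\log k)}$.*

The proof is in Appendix A.3.

**Dependence on the number of classes.** Theorems 2 and 3 use many classes. To see what happens with fewer, let $M(k,K,\varepsilon)$ be the least $m$ with the following property. For all $d$ and $\mu$, every modified sigmoid model with $K$ classes and at most $k$ experts is within error $\varepsilon$ of a standard sigmoid model with at most $m$ experts. No bound on the range is imposed.

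**Theorem 4.** *There are absolute constants $c,C,\varepsilon_0>0$ such that for all $k,K\ge2$, $\Lambda\ge0$ and $0<\varepsilon\le\varepsilon_0$,*

$$
c\,T\log\frac{ek}{T}\le\log M(k,K,\varepsilon)\le C\,T\log\frac{ek}{T},\qquad T=\min\Big\{k,\frac K{\varepsilon^2}\Big\}.
$$

The proof is in Appendix A.4. For fixed $K$ and $\varepsilon$, the cost of removing the scale is polynomial in $k$, of degree $\Theta(K/\varepsilon^2)$. The cost is $e^{\Theta(k)}$ once $\varepsilon\lesssim\sqrt{K/k}$. Thus binary classification already shows an exponential gap at accuracy $k^{-1/2}$.

## 5 Discussion

We have classified scaled monotone gates by whether they can imitate all others efficiently. The modified sigmoid gate can, and it loses this ability if either saturation or the scale is removed.

**Practical implications.**

*(I.1) The modified sigmoid gate is robust to misspecification of the gate.* Whatever monotone activation generated the data, replicating experts makes the approximation error small.

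*(I.2) More data cannot repair a non-saturating gate.* Theorem 2 bounds the approximation error. It therefore applies to every estimator with subexponentially many experts, at every sample size.

*(I.3) One extra scalar per expert can save exponentially many experts.* The gain is largest with many classes or at high accuracy.

**Limitations and Future Directions.** The constants in Theorems 2 and 3 depend on $\Lambda$ and are not optimized. Our results concern representation and do not show that training finds the approximants. The lower bound in Theorem 4 uses a specially chosen input distribution, and we do not have its analogue for every activation. Sparse routing, non-monotone activations and the Euclidean score of [15] are outside the classification.

# Appendix

## A Proofs of Main Results

We repeatedly use that nonnegative, nonzero vectors $v,v'$ satisfy

$$
d_V\big(v/\|v\|_1,\,v'/\|v'\|_1\big)\le\|v-v'\|_1/\|v\|_1. \tag{3}
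$$

### A.1 Proof of Theorem 1

Rescale the gates so that $\Omega=\{1\le D\le R\}$ has probability at least $1-\varepsilon$. Put $v_{-1}=0$ and $v_l=(\varepsilon/k)(1+\varepsilon)^l$ for $0\le l\le L$, where $L$ is the least integer with $v_L\ge R$. Define

$$
\hat g_i=\sum_{l=0}^L(v_l-v_{l-1})\mathbf 1\{g_i\ge v_l\}.
$$

On $\Omega$ we have $0\le g_i-\hat g_i\le\varepsilon g_i+\varepsilon/k$, so $\sum_i|g_i-\hat g_i|\le2\varepsilon D$. By (3), replacing $g_i$ with $\hat g_i$ changes the prediction by at most $2\varepsilon$ on $\Omega$.

By monotonicity, each set $\{g_i\ge v_l\}$ is empty, all of $\mathbb R^d$, or a half-space. Discard the empty ones. A small shift of the boundary of a half-space makes that boundary $\mu$-null and changes the set by arbitrarily small measure. By saturation, each remaining indicator is thus a limit in probability of functions $w\varphi(\alpha^\top x+\beta)$.

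Give each such term a copy of $f_i$, and add one constant gate of negligible weight to keep the denominator positive. This uses at most $k(L+1)+1$ experts. The limiting error is at most $3\varepsilon$, so some approximant has error at most $4\varepsilon$. ∎

### A.2 Proof of Theorem 2

We use four known facts.

**(T1)** Marginals of log-concave functions are log-concave [16].

**(T2)** A standard Gaussian conditioned on a convex set has variance at most $1$ in each coordinate [3].

**(T3)** A log-concave law on $\mathbb R$ with variance $v$ has density at most $v^{-1/2}$, and mass at least $1/e$ on each side of its mean [9, Section 5].

**(T4)** Let $\nu,\nu'$ have finite divergence from $\mathcal N=\mathcal N_n$, and let $(U,U')$ be their optimal coupling for the quadratic cost. For $s\in[0,1]$, the law $\bar\nu$ of $(1-s)U+sU'$ satisfies [10; 18, Chapter 17]

$$
\mathrm{KL}(\bar\nu\|\mathcal N)\le(1-s)\mathrm{KL}(\nu\|\mathcal N)+s\,\mathrm{KL}(\nu'\|\mathcal N)-\frac{s(1-s)}2\,\mathbb E\|U-U'\|^2 .
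$$

The next lemma, proved in Appendix B.2, makes the denominator nearly constant on convex cells that reveal little about most coordinates.

**Lemma 1.** *For all $\delta,\eta>0$ there is an integer $r=r(\delta,\eta)$ with the following property. Let $X\sim\mathcal N_k$, and let $D$ be the denominator of a monotone-gated model with $m$ experts. Then $\{D>0\}$ has a countable partition into convex cells $C$, with constants $D_C>0$, such that the cell $C(X)$ containing $X$ satisfies*

$$
\mathbb P\big(|\log(D(X)/D_{C(X)})|>\delta\big)\le\eta,\qquad \mathbb E\big\|\mathbb E[X\mid C(X)]\big\|^2\le6r\log(2m).
$$

**Step 1: Constants and a good coordinate.** Choose $\delta=\delta(A)>0$ so small that

$$
2-\delta>e^{3\delta}\big[A\delta+(1-1/A)(2+\delta)\big]. \tag{4}
$$

Let $h=h(A,\Lambda)>0$ be the constant fixed in Step 3. Put $\eta=h/200$, $\varepsilon=\delta h/2000$ and $r=r(\delta,\eta)$, and let $k\ge\varepsilon^{-2}$. Apply Lemma 1 to $q$. It suffices to derive a contradiction from

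$$
6r\log(2m)\le k/2000. \tag{5}
$$

Let $e_i(x)=|k\,q(i|x)-2\cdot\mathbf 1\{x_i>0\}|$ and $S=\sum_l\sigma(X_l/\tau)$. The terms of $S$ are independent with mean $1/2$, so $\mathbb E|1-2S/k|\le k^{-1/2}$. Also $\mathbb E|\sigma(X_i/\tau)-\mathbf 1\{X_i>0\}|\le\tau$. The triangle inequality gives

$$
\frac1k\sum_i\mathbb E\,e_i(X)\le2\varepsilon+k^{-1/2}+2\tau\le5\varepsilon .
$$

Put $\zeta_i=\mathbb E(\mathbb E[X_i|C(X)])^2$. By (5), fewer than $k/2$ indices have $\zeta_i>10^{-3}$. Fewer than $k/2$ have $\mathbb Ee_i>10\varepsilon$. Fix an index $i$ of neither kind, and define

$$
\mathcal B=\{x: e_i(x)>\delta\ \text{ or }\ |\log(D(x)/D_{C(x)})|>\delta\}.
$$

Markov's inequality gives

$$
\mathcal N_k(\mathcal B)\le10\varepsilon/\delta+\eta=h/100. \tag{6}
$$

**Step 2: Half of the mass lies in cells that straddle $x_i=0$.** Call a cell of positive measure *good* if $|\mathbb E[X_i|C]|\le1/20$ and $\mathrm{Var}(X_i|C)\ge1/4$. By (T2), the variable $1-\mathrm{Var}(X_i|C(X))$ is nonnegative, and its mean is $\zeta_i$. Hence the good cells have total mass at least $1-400\zeta_i-\frac43\zeta_i\ge\frac12$.

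Write $x=(t,u)$ with $t=x_i$, and denote slices at height $t$ by a subscript. For a good cell put

$$
b(t)=\mathcal N_{k-1}(C_t)/\mathcal N_k(C).
$$

This function is log-concave by (T1), and $b\varrho$ is the density of $X_i$ given $C$. By (T3), that density is at most $2$. It therefore puts mass at least $1/e-1/5>1/6$ on each of $\{t>1/20\}$ and $\{t<-1/20\}$.

So $b\ge1/6$ at some point of each half-line. Log-concavity and the density bound give $1/6\le b\le6$ on $[-1/20,1/20]$. By concavity, $\log b$ is $160$-Lipschitz on $[-1/40,1/40]$.

**Step 3: Three collinear points in a good cell.** Assume $(4A+2)h\le1/40$. For $t\in[h,2h]$ put

$$
t_0=-t,\qquad t_1=t,\qquad t_2=(2A+1)t,\qquad s=1/(A+1),
$$

so that $t_1=(1-s)t_0+st_2$. Let $\nu_l$ be $\mathcal N_{k-1}$ conditioned on $C_{t_l}$. Couple $U_0\sim\nu_0$ and $U_2\sim\nu_2$ optimally. Let $U_1=(1-s)U_0+sU_2$, with law $\bar\nu$, and put $X^l=(t_l,U_l)$.

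By convexity, all three points lie in $C$. Any law $\nu$ carried by $C_{t_l}$ satisfies

$$
\mathrm{KL}(\nu\|\mathcal N_{k-1})=\mathrm{KL}(\nu\|\nu_l)-\log\mathcal N_{k-1}(C_{t_l}).
$$

Thus (T4) yields

$$
\mathrm{KL}(\bar\nu\|\nu_1)+\frac{s(1-s)}2\mathbb E\|U_0-U_2\|^2\le\log\frac{b(t_1)}{b(t_0)^{1-s}b(t_2)^s}\le640(A+1)h .
$$

By Pinsker's and Markov's inequalities, we can fix $h=h(A,\Lambda)$ so small that

$$
d_V(\bar\nu,\nu_1)\le\tfrac14,\qquad\mathbb P\big(\Lambda\|X^2-X^0\|>\delta\big)\le\tfrac14. \tag{7}
$$

**Step 4: The contradiction.** Since $X^2-X^1=A(X^1-X^0)$, inequality (1) gives

$$
g_j(X^1)\le A\,g_j(X^0)+(1-1/A)\,g_j(X^2)\qquad\text{for all }j\in[m].
$$

Suppose that $\Lambda\|X^2-X^0\|\le\delta$ and that none of the three points is in $\mathcal B$. Across these points each $f_j(i|\cdot)$ varies by a factor of at most $e^\delta$, and $D$ by at most $e^{2\delta}$. Multiplying by $f_j(i|X^1)/D(X^1)$ and summing over $j$ gives

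$$
q(i|X^1)\le e^{3\delta}\big[A\,q(i|X^0)+(1-1/A)\,q(i|X^2)\big].
$$

But $kq(i|X^0)\le\delta$, $kq(i|X^1)\ge2-\delta$ and $kq(i|X^2)\le2+\delta$. This contradicts (4).

By (7), it follows that $\sum_{l=0}^2\nu_l(\mathcal B_{t_l})\ge1/2$. Using $b\ge1/6$ and summing over the good cells,

$$
\sum_{l=0}^2\mathcal N_{k-1}(\mathcal B_{t_l})\ge\frac1{24}.
$$

Integrate over $t\in[h,2h]$. The three heights sweep disjoint subintervals of $[-1/40,1/40]$ at speed at least $1$, and $\varrho\ge1/3$ there. Hence $\mathcal N_k(\mathcal B)\ge h/72$, contradicting (6). ∎

### A.3 Proof of Theorem 3

The next lemma, proved in Appendix B.3, uses the scales to force a standard sigmoid gate into its exponential tail.

**Lemma 2.** *Let $p$ be a modified sigmoid model on $\mathbb R^d$ with $K\ge2$ and denominator at most $B$, where $B\ge1$. Fix $\mu$, $\varepsilon\in(0,1)$ and an integer $L\ge2$. One can add $2L$ constant experts, with scales at most $(6B/\varepsilon)^L$, to obtain a modified sigmoid model $p^+$ on $\mathbb R^{1+d}$ with the following property.*

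*Suppose that a standard sigmoid model with $m$ experts is within $\varepsilon$ of $p^+$ under $\mathcal N_1\otimes\mu$, and that*

$$
2\log(2m/\varepsilon)+\Lambda+1\le L/2. \tag{8}
$$

*Then some softmax model with $m$ experts is within $160\varepsilon$ of $p$ under $\mu$.*

Let $\varepsilon'$ be the accuracy in Theorem 2 for $A=2$. Apply Lemma 2 to (2) with $\tau=\varepsilon'$, $\varepsilon=\varepsilon'/160$ and $B=L=k$. If (8) fails, then $m\ge e^{k/5}$ for large $k$. If (8) holds, Theorem 2 with $\varphi=\exp$ gives $m\ge e^{ck}$.

The denominator of $p^+$ is at most $e^{O(k\log k)}$. It is at least $1/2$ with probability at least $1-2^{-k}$. This gives the stated range. ∎

### A.4 Proof of Theorem 4

We use two propositions, proved in Appendices B.4 and B.5.

**Proposition 2.** *Every modified sigmoid model with $k$ experts equals a softmax model with $k2^{k-1}$ experts. For every $\mu$ and integer $1\le t\le k$, it is also within $6\sqrt{K/t}$ of a softmax model with $\exp(O(t\log(ek/t)))$ experts. In both cases the experts are copies of the original ones.*

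**Proposition 3.** *There are absolute constants $c_0>0$ and $s_0$ such that the following holds for integers $s\ge s_0$, $d\ge32s$ and $K\ge2$. There are a law $\mu$ on $\mathbb R^d$ and a sigmoid model $p$ with $d+2s$ constant experts such that every softmax model $q$ with $m$ experts in $\mathcal F_1$ and $\log m\le\frac s{64}\log\frac ds$ satisfies*

$$
\mathcal E_\mu(p,q)\ge c_0\sqrt{\min\{K,s\}/s}.
$$

**Upper bound.** Since $e^b\sigma(z-b)\to e^z$ as $b\to\infty$, every softmax model is a pointwise limit of standard sigmoid models of the same size. Let $t=\lceil49K/\varepsilon^2\rceil$. Use the second part of Proposition 2 if $t\le k$, and the first part otherwise.

**Lower bound.** Our targets have constant experts. By rescaling the inputs, and since $\mathcal F_0\subset\mathcal F_1$, we may assume $\Lambda=1$. Take $d=L=\lfloor k/4\rfloor$ and $s=\lfloor c_1T\rfloor$, where $c_1$ is a small absolute constant.

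First suppose $s\ge s_0$, enlarging $s_0$ if needed. Put $\varepsilon'=(c_0/161)\sqrt{\min\{K,s\}/s}$. Then $\varepsilon\le\varepsilon'$ if $c_1$ and $\varepsilon_0$ are small. Apply Lemma 2 with accuracy $\varepsilon'$ to the target of Proposition 3. The result has $d+2s+2L\le k$ experts.

If $\log m\le\frac s{64}\log\frac ds$, then $\log m\le k/600$. Since also $\log(1/\varepsilon')=O(\log k)$, condition (8) holds. An $\varepsilon$-approximation with $m$ experts would then contradict Proposition 3. Hence

$$
\log M>\frac s{64}\log\frac ds\ge c\,T\log\frac{ek}T .
$$

If $s<s_0$, then $T$ is bounded. For small $\varepsilon_0$ this forces $T=k$, so it suffices to show $M\ge2$. That holds because one Lipschitz expert cannot output different classes at two nearby points. ∎

## B Proofs of Auxiliary Results

### B.1 Proof of Proposition 1

Inequality (1) is preserved by rescaling and by pointwise limits. The step function violates it at $u=1$, $v=2$. So (1) excludes saturation.

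Conversely, suppose that for every $A\ge2$ it fails at some $(u,v)$. Monotonicity forces $v>0$. Moreover $\varphi(u)>0$, and

$$
\varphi(u-v)<\frac{\varphi(u)}A,\qquad\varphi(u+Av)<\frac{\varphi(u)}{1-1/A}.
$$

By monotonicity, $\varphi(u+\sqrt A\,vt)/\varphi(u)\to\mathbf 1\{t>0\}$ for every $t\ne0$ as $A\to\infty$. ∎

### B.2 Proof of Lemma 1

**Step 1: The cells.** Draw independent standard exponential variables $E_{ja}$ for $j\in[m]$ and $a\in[r]$. Put $V_a(x)=\max_jg_j(x)/E_{ja}$. When $D(x)>0$, let $l_a(x)$ be the integer $l$ with

$$
e^{l\delta/2}<V_a(x)\le e^{(l+1)\delta/2}.
$$

Let $j_a(x)$ be the least $j$ with $g_j(x)/E_{ja}>e^{l_a(x)\delta/2}$. The cells are the level sets of $(j_a,l_a)_{a\le r}$.

Each cell is defined by inequalities of the form $g_j\le\text{const}$ or $g_j>\text{const}$. It is therefore an intersection of half-spaces.

**Step 2: The denominator.** Define $1/D_C=r^{-1}\sum_ae^{-l_a\delta/2}$. For fixed $x$, the variables $D(x)/V_a(x)$ are independent standard exponentials. If $\bar E$ is their mean, then

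$$
\bar E\le D(x)/D_{C(x)}\le e^{\delta/2}\bar E.
$$

Choose $r$ with $\mathbb P(|\log\bar E|>\delta/2)\le\eta$. By Fubini's theorem, some realization of $(E_{ja})$ satisfies the first claim. Fix it.

**Step 3: The conditional mean.** The tuple $J=(j_a(X))_{a\le r}$ takes at most $m^r$ values. For a value $\mathbf j$, let $P_{\mathbf j}$ be the orthogonal projection onto the span of $\alpha_{j_1},\dots,\alpha_{j_r}$.

The ratio $g_{j_a}/E_{j_aa}$ lies in the same interval $(e^{l_a\delta/2},e^{(l_a+1)\delta/2}]$ as $V_a$. So $C(X)$ is a function of $(J,P_JX)$. Jensen's inequality gives

$$
\mathbb E\|\mathbb E[X|C(X)]\|^2\le\mathbb E\|P_JX\|^2+\mathbb E\big\|\mathbb E[X-P_JX\mid J,P_JX]\big\|^2 .
$$

Since $\mathbb Ee^{\|P_{\mathbf j}X\|^2/4}\le2^{r/2}$ for each $\mathbf j$, the first term is at most $4\log(m^r2^{r/2})$.

For the second term, let $Y$ be standard Gaussian and let $F$ be an event of probability $w$. Then $e^{\theta^\top\mathbb E[Y|F]}\le e^{\|\theta\|^2/2}/w$ for all $\theta$, and hence $\|\mathbb E[Y|F]\|^2\le2\log(1/w)$.

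Apply this conditionally on $P_{\mathbf j}X$, with $Y=X-P_{\mathbf j}X$ and $w_{\mathbf j}=\mathbb P(J=\mathbf j\mid P_{\mathbf j}X)$. By concavity of $w\log(1/w)$, the second term is at most

$$
2\sum_{\mathbf j}\mathbb E\Big[w_{\mathbf j}\log\frac1{w_{\mathbf j}}\Big]\le2\sum_{\mathbf j}\mathbb P(J=\mathbf j)\log\frac1{\mathbb P(J=\mathbf j)}\le2r\log m .
$$

The total is at most $6r\log(2m)$. ∎

### B.3 Proof of Lemma 2

**Step 1: The target.** Write the input as $(t,u)$, and put $\theta_l=1+(l-1)/L$ for $l\in[L]$. Define $p^\circ=p(\cdot|u)$ for $|t|<1$. For $\theta_l<|t|<\theta_{l+1}$, with $\theta_{L+1}=\infty$, let $p^\circ$ output class $1$ or $2$ according to the parity of $l$.

Put $W=6B/\varepsilon$. Add to $p$ the gates $W^l\sigma(b(\pm t-\theta_l))$, each with the corresponding constant expert. As $b\to\infty$, they vanish on $|t|<1$. On the $l$-th slab, the other gates have relative weight at most $3B/W=\varepsilon/2$ in the limit.

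For large $b$, the resulting model $p^+$ is thus within $\varepsilon$ of $p^\circ$. The given standard sigmoid model $q$ is then within $2\varepsilon$ of $p^\circ$.

**Step 2: The denominator of $q$ is small between the slabs.** Fix $u$ and write $D=D_\uparrow+D_\downarrow$, where $D_\uparrow$ collects the gates that are nondecreasing in $t$. Both parts are at most $m$.

Suppose that $D_\uparrow\ge\varepsilon$ at some $|t|<1$, and hence on all of $[1,2]$. The length in $d_V$ of the curve $t\mapsto q(\cdot|t,u)$ over $[1,2]$ is at most

$$
\Lambda+\int_1^2\frac{D_\uparrow'+|D_\downarrow'|}{D}\,dt\le\Lambda+\int_1^2\Big(\frac{D_\uparrow'}{D_\uparrow}+\frac{|D_\downarrow'|}{\varepsilon+D_\downarrow}\Big)dt\le\Lambda+2\log\frac{2m}\varepsilon .
$$

Let $\bar e=\int_1^2d_V(q,p^\circ)\,dt$ along this line. Compare $q$ at the points $\theta_l+a$ and average over $a\in(0,1/L)$. This shows that the length is at least $L-1-2L\bar e$. By (8), $\bar e\ge1/4$.

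The same argument on $[-2,-1]$ applies if $D_\downarrow\ge\varepsilon$ at some $|t|<1$. Consequently, the set of $u$ for which $D\ge2\varepsilon$ at some $|t|<1$ has $\mu$-measure at most $8\varepsilon/\varrho(2)\le150\varepsilon$.

**Step 3: Passing to softmax.** Choose $|t_0|<1$ such that $q(\cdot|t_0,\cdot)$ is within $3\varepsilon$ of $p$. This is possible because $\mathcal N_1((-1,1))>2/3$.

Wherever $D<2\varepsilon$, each score $z$ satisfies $1-2\varepsilon<\sigma(z)/e^z\le1$. By (3), replacing $\sigma$ with $\exp$ changes the prediction there by at most $2\varepsilon$. The resulting softmax model on the slice $t=t_0$ has error at most $(3+150+2)\varepsilon$. ∎

### B.4 Proof of Proposition 2

A *routing rule* maps inputs to distributions on $[k]$. Its *cost* is the least $m$ such that it is an $L^1(\mu)$ limit of softmax gates with $m$ units, each unit assigned to one of the $k$ experts. We use two facts.

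**(C1)** For affine $h_i,z_i$, the rule proportional to $(e^{h_i}\sigma(z_i))_{i\in W}$ is exactly a softmax gate with $|W|2^{|W|-1}\le4^{|W|}$ units. To see this, multiply all weights by $\prod_{l\in W}(1+e^{z_l})$ and expand. This proves the first claim.

**(C2)** Suppose a rule finds the first maximizer $b$ of affine functions $h_1,\dots,h_n$ and then applies a rule of cost $m_b$. Its cost is at most $\sum_bm_b$. Indeed, add $a^2h_b-ab$ to all scores in block $b$ and let $a\to\infty$. Thus a decision tree of such tests costs at most the sum of the costs of its leaves.

Write $g_i=e^{\gamma_i}\sigma(z_i)$, $\hat g_i=e^{\gamma_i+\min\{z_i,0\}}$ and $\hat D=\sum_i\hat g_i$. Then $g_i\le\hat g_i\le2g_i$. We build a random decision tree.

**Step 1: Estimating $\hat D$.** Take independent standard exponentials $E_i$. Put $c_i=\gamma_i-\log E_i$ and $h_i=z_i+c_i$, and let

$$
V=\log\max_i\hat g_i/E_i=\max_i\min\{c_i,h_i\}.
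$$

Relabel so that $c_1\ge\dots\ge c_k$, and set $c_{k+1}=-\infty$. For $b=1,2,\dots$, find the largest of $h_1,\dots,h_b,c_{b+1}$, and stop as soon as some $h_i$ wins. At that moment $\max_{l<b}h_l\le c_b$ and $h_i\ge c_{b+1}$, so $V=\min\{c_b,h_i\}$. After one more test, $V$ is affine on each of at most $2k^2$ leaves.

Repeat this independently an odd number $n=O(\log 2t)$ of times, and sort the results. This takes at most $(2k^2)^nn!$ leaves. Put $\theta=e^{\operatorname{median}V}/t$, so that $\log\theta$ is affine on each leaf.

For fixed $x$, the variable $\hat De^{-V}$ is standard exponential. It is below $1/4$ with probability at most $1/4$, and above $2$ with probability at most $1/4$. By Hoeffding's inequality, we can choose $n$ so that

$$
\hat D/(2t)\le\theta\le4\hat D/t \tag{9}
$$

holds with probability at least $1-1/t$.

**Step 2: Sampling experts.** With independent uniform variables $U_i$, let $W=\{i:\hat g_i\ge U_i\theta\}$. Index $i$ is included with probability $r_i=\min\{1,\hat g_i/\theta\}$.

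To find $W$, first locate $\log\theta$ among the constants $\gamma_i-\log U_i$, which has $k+1$ outcomes. Membership of each $i$ then needs at most one affine test. Run these tests in order, and abort at the $(4t+1)$-th acceptance. There are at most $\sum_{l\le4t+1}\binom kl$ outcomes. If the search aborts or $W$ is empty, use expert $1$.

Otherwise, route to $i\in W$ proportionally to

$$
g_i/r_i=\sigma(z_i)\exp\max\{\gamma_i,\ \log\theta,\ \log\theta-z_i\}.
$$

By (C1) and (C2), this costs at most $12^{4t}$. The logarithm of the total cost is

$$
O\big(\log(2t)\log(2k)+t\log(ek/t)\big)=O\big(t\log(ek/t)\big).
$$

**Step 3: The error.** Fix $x$ and condition on a value of $\theta$ satisfying (9). The mean and variance of $|W|$ are at most $2t$, so the search aborts with probability at most $1/(2t)$.

The sum $\sum_{i\in W}g_if_i(y|x)/r_i$ is unbiased for $Dp(y|x)$, with variance at most $\theta Dp(y|x)$. By (3) and the Cauchy–Schwarz inequality, the expected error of this estimate is at most $\sqrt{K\theta/D}\le\sqrt{8K/t}$. This also covers empty $W$, where the right side of (3) equals $1$.

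Including both failure events, the expected error is at most $5\sqrt{K/t}$. Fix the random variables by Fubini's theorem, and approximate the resulting tree by a softmax gate. ∎

### B.5 Proof of Proposition 3

**The target.** Put $\kappa=s/d$, $\lambda=c_2/d^2$ and $\eta=\lambda\kappa/(4d)$, where $c_2$ is a small absolute constant. Draw $Z\subset[d]$ by including each index independently with probability $\kappa$. Given $Z$, let $X$ be uniform on $\prod_iI_i$, where $I_i=[-\eta,\eta]$ for $i\in Z$ and $I_i=[\kappa-1,\kappa]$ otherwise.

Split $[d]$ into $K'=\min\{K-1,s\}$ groups $G_y$, each of size at most $2d/K'$. Let $n_y(x)=|\{i\in G_y:x_i>0\}|$, and write $n=(n_y)_y$ and $|n|=\sum_yn_y$. Define

$$
p^\circ(y|x)=\frac{n_y}{s+|n|}\quad(y\le K'),\qquad p^\circ(K|x)=\frac s{s+|n|}.
$$

This is the limit, as $\tau\to0$, of sigmoid models with $d$ gates $\sigma(x_i/\tau)$ and $2s$ gates $\sigma(0)$. So it suffices to prove the bound for $p^\circ$.

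Let $\pi$ be the gate of $q$, and draw $J\sim\pi(X)$. Each $\pi_j$ is log-concave. Given $Z$ and $i$, let $a_j(t)$ be the conditional mean of $\pi_j(X)$ after $X_i$ is replaced by $t$. This function depends on $Z$ only through $Z\setminus\{i\}$. It is log-concave by (T1), and $\sum_ja_j(t)=1$.

Define the set of *free* coordinates by

$$
N(Z,j)=\{i\in Z:\ a_j(\kappa/2)\ge1/(8m)\ \text{ and }\ a_j(-\kappa/2)\ge1/(8m)\}.
$$

**Step 1: Many coordinates are free.** Fix $Z$. The coordinates are independent, so their mutual informations with $J$ sum to at most $\log m$. Hence all but at most $d/4$ indices $i\notin Z$ satisfy

$$
\int_{\kappa-1}^\kappa\mathrm{KL}(a(t)\|P)\,dt\le\frac\kappa{16}\log\frac1\kappa,
$$

where $P$ is the law of $J$ given $Z$. For such an $i$, choose $t^*\in[\kappa/2,\kappa]$ with $\mathrm{KL}(a(t^*)\|P)\le\frac18\log(1/\kappa)$.

Let $\mathcal L=\{j:a_j(-\kappa/2)<a_j(t^*)/2\}$. For $j\in\mathcal L$, log-concavity forces exponential decay to the left, so

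$$
\int_{-\infty}^{-\kappa/2}a_j\le\frac{3\kappa}{2\log2}\,a_j(-\kappa/2).
$$

Since $\sum_{j\in\mathcal L}a_j(-\kappa/2)\le1/2$, adding the interval $[-\kappa/2,\kappa]$ gives $P(\mathcal L)\le3\kappa$. The data processing inequality and $\kappa\le1/32$ now give

$$
\sum_{j\in\mathcal L}a_j(t^*)\le\frac{\frac18\log(1/\kappa)+\log2}{\log(1/(3\kappa))}\le\frac12 .
$$

Therefore the indices $j\notin\mathcal L$ with $a_j(t^*)\ge1/(4m)$ carry mass at least $1/4$ under $a(t^*)$. Each of them has $a_j\ge a_j(t^*)/2$ on $[-\kappa/2,t^*]$. So, conditionally on the random set being $Z\cup\{i\}$, the index $i$ is free with probability at least $1/8$.

The set $Z\cup\{i\}$ is $\kappa/(1-\kappa)$ times as likely as $Z$. Writing $N=N(Z,J)$, we obtain

$$
\mathbb E|N|\ge\frac\kappa8\Big(d-\kappa d-\frac d4\Big)\ge\frac s{16}.
$$

Also $\mathbb E\sum_y|Z\cap G_y|^2\le6s^2/K'$. Hölder's inequality then yields

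$$
\mathbb E\sum_y\sqrt{|N\cap G_y|}\ge\frac{(s/16)^{3/2}}{(6s^2/K')^{1/2}}\ge\frac{\sqrt{sK'}}{160}. \tag{10}
$$

**Step 2: Free signs can be changed while $q$ barely moves.** Fix $(Z,j)$. For each $i\in N$ there are two points with $\pi_j\ge1/(8m)$ whose $i$-th coordinates are $\pm\kappa/2$ and whose other coordinates lie in the intervals $I_l$. Let $H$ be the convex hull of these points. Then $\pi_j\ge1/(8m)$ on $H$.

The support function of the projection of $H$ onto $\mathbb R^N$ is at least

$$
\tfrac\kappa2\|w\|_\infty-\eta\|w\|_1\ge(\eta/\lambda)\|w\|_1 .
$$

So this projection contains $[-\eta/\lambda,\eta/\lambda]^N$.

For $\xi\in\{\pm1\}^N$, let $B_\xi$ be the part of $\prod_iI_i$ with signs $\xi$ on $N$, and put $w_\xi=\int_{B_\xi}\pi_j$. Given $\xi$ and $\xi'$, choose $z\in H$ with $z_i=(\xi_i'-(1-\lambda)\xi_i)\eta/(2\lambda)$ for $i\in N$. The map

$$
Sx=(1-\lambda)x+\lambda z
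$$

sends $B_\xi$ into $B_{\xi'}$ and moves points by at most $\lambda\sqrt d$. If $N$ is empty, take $S$ to be the identity; then (11) and (12) below are trivial.

Put $b=(8m)^\lambda$ and $\omega=b(1-\lambda)^{-d}=1+O(\lambda d)$. Log-concavity gives $v(x):=b\,\pi_j(Sx)/\pi_j(x)\ge1$. Hence, for every $F\ge0$,

$$
\int_{B_\xi}\pi_j\,(F\circ S)\le\int_{B_\xi}\pi_j\,v\,(F\circ S)\le\omega\int_{B_{\xi'}}\pi_jF. \tag{11}
$$

Taking $F=1$ and exchanging $\xi$ and $\xi'$ shows that $w_{\xi'}\le\omega w_\xi$. Thus $\int_{B_\xi}\pi_jv\le\omega^2w_\xi$.

Each $\log(\pi_l/\pi_j)$ is affine. It follows that both $\pi_l(x)$ and $\pi_l(Sx)$ are at most $v(x)\pi_l(x)^{1-\lambda}$. Summing over $l$ gives $d_V(\pi(x),\pi(Sx))\le v(x)m^\lambda-1$. Since the experts are $1$-Lipschitz,

$$
\int_{B_\xi}\pi_j(x)\,d_V\big(q(\cdot|x),q(\cdot|Sx)\big)\,dx\le(\omega^3-1+\lambda\sqrt d)\,w_\xi=O(\lambda d)\,w_\xi. \tag{12}
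$$

**Step 3: The target does move.** For a probability vector $u$, put

$$
\Psi(u)=\frac{s\,(u_1,\dots,u_{K'})}{\max\{u_K,1/10\}}.
$$

This map is $120s$-Lipschitz from $d_V$ to $\ell^1$. Moreover $\|\Psi(p^\circ)-n\|_1\le(|n|-9s)_+$. The right side has mean at most $1$, because $|n|$ is binomial with mean at most $3s/2$. So $F(x)=\|\Psi(q(\cdot|x))-n(x)\|_1$ satisfies

$$
\mathbb EF(X)\le120s\,\mathcal E_\mu(p^\circ,q)+1. \tag{13}
$$

The map $S$ preserves all signs outside $N$ unless $|x_l|\le2\lambda|I_l|$ for some $l$. This exceptional event has $\mu$-probability at most $4\lambda d$. Off this event,

$$
\|n(Sx)-n(x)\|_1=\frac12\sum_y\Big|\sum_{i\in N\cap G_y}(\xi_i'-\xi_i)\Big| .
$$

A sum of $l$ independent random signs has mean distance at least $\sqrt{l/3}$ from any constant. So the average of the right side over uniform $\xi'$ is at least $\frac14\sum_y\sqrt{|N\cap G_y|}$.

Now use the triangle inequality

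$$
F(x)+F(Sx)\ge\|n(Sx)-n(x)\|_1-120s\,d_V\big(q(\cdot|x),q(\cdot|Sx)\big).
$$

Integrate it against $\pi_j$ on $B_\xi$ and average over $\xi'$. Then sum over $\xi$ and $j$, divide by the volume of the box, and average over $Z$. By (10), (11) and (12),

$$
(1+\omega)\,\mathbb EF(X)\ge\frac{\sqrt{sK'}}{640}-O(\lambda d^2).
$$

For small $c_2$, we have $\omega\le2$ and the last term is at most $1$. Combining this with (13), and using $K'\ge\frac12\min\{K,s\}$, proves the claim for $s\ge s_0$. ∎
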